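# BEST-OF-BOTH-WORLDS LEARNING WITH ADAPTIVELY DELAYED GRAPH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online learning with graph feedback under *adaptive* delays: an adversary sees the actions and the losses and then decides which pending feedback to release. For undirected graphs with self-loops, we give a best-of-both-worlds (BoBW) algorithm whose only input is the graph. Against adaptive losses its expected regret is $O(\sqrt{\alpha T\log(eKT)}+\mathbb E\Psi_T)$, the bound known for delays fixed in advance. Here $K$ is the number of arms, $\alpha$ is the independence number, and $\Psi_T\le\sqrt{D\log K}$ for the realized total delay $D$. For i.i.d. losses with a unique optimal arm, its regret is $O(H_G(\Delta)\log(eKT)\log(eT)+\mathbb E[\sigma_{\max}]\log(1+\alpha)\log(eT))$, where $H_G(\Delta)$ is the largest inverse-gap weight of an independent set and $\sigma_{\max}$ is the peak number of pending rounds.

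On every such graph with $\alpha\ge2$, this delay term is optimal in the worst case up to a universal constant, for large $T$, among algorithms with adversarial regret at most $T^{4/5}$. A purely stochastic algorithm has a delay term independent of $T$, so adversarial robustness has an unavoidable price.

We also determine the minimax regret of every directed graph against adaptive losses and delays, up to logarithmic factors and for $T\ge K^3$. With a known bound $\sigma\le T$ on the average number of pending rounds, it is $\sqrt{(\alpha+\sigma)T}$ for strongly observable graphs and $(\delta+\sigma)^{1/3}T^{2/3}$ for weakly observable graphs with weak domination number $\delta$.

## 1 INTRODUCTION

A feedback graph specifies which losses a learner sees when it plays an action (Mannor & Shamir, 2011). When this feedback is late, the delay usually has a cause. A promotion sent to a well-connected user can be evaluated only after many friends have responded, and a purchase is confirmed sooner than the absence of one. Delays then depend on the action and on its outcome, and the observations that have arrived are not a representative sample.

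Best-of-both-worlds (BoBW) algorithms have polylogarithmic regret on stochastic losses and near-minimax regret on adversarial losses (Bubeck & Slivkins, 2012). They are known for delayed bandits (Masoudian et al., 2024; Schlisselberg et al., 2025), for feedback graphs (Rouyer et al., 2022), and for delayed graph feedback (Anonymous, 2027), which is our starting point. In that work, delay adds a stochastic cost that does not grow with the horizon. These BoBW guarantees require the delays to be chosen before the interaction begins.

We ask: *what does delay cost a BoBW learner when the delays react to its actions and losses?* Existing analyses break down in two places. First, a robust learner monitors apparently bad arms with very few samples. Holding back just those samples hides an arm for a long time while the backlog stays small. Second, one round of graph feedback can carry the importance weight of order $\alpha$ ordinary rounds, and the adversary can delay exactly such rounds.

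**Table 1:** Regret bounds, up to constant factors and additive constants. $\Delta_{\rm avg}$ and $\Delta_G$ are averages of gaps.

| | Delays | Adversarial | Stochastic: learning | Stochastic: delay |
|---|---|---|---|---|
| Schlisselberg et al. (2025), bandits | fixed | $\tilde O(\sqrt{KT}+\sqrt D)$ | $\sum_{i\ne i^*}\log T/\Delta_i$ | $\Delta_{\rm avg}\sigma_{\max}$ |
| Anonymous (2027), graphs | fixed | $\sqrt{\alpha T\log(eKT)}+\Psi_T$ | $H_G(\Delta)\log(eKT)\log(eT)$ | $\Delta_G\sigma_{\max}$ |
| Schlisselberg et al. (2026), specialized to bandits | adaptive, loss-independent | — | $\sqrt{KT\log(KT)}$ | $\sigma_{\max}\log\sigma_{\max}$ |
| Theorem 1, graphs | adaptive | $\sqrt{\alpha T\log(eKT)}+\mathbb E\Psi_T$ | $H_G(\Delta)\log(eKT)\log(eT)$ | $\mathbb E[\sigma_{\max}]\log(1+\alpha)\log(eT)$ |
| Theorem 2, large $T$ and $\sigma_{\max}\le\sqrt T$ | adaptive, loss-independent | if at most $T^{4/5}$ | — | $\Omega(\sigma_{\max}\log\alpha\log T)$ |

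**Approach.** We use three ideas.

1. The sampling rate of an action grows linearly with the number of its own pending rounds. The importance weights of the withheld samples then form a harmonic sum, whichever samples are withheld.
2. We balance the graph estimator by matrix scaling. It keeps second moment $\alpha$, and every round carries total weight at most one.
3. For the lower bound, the adversary hides one arm among decoys and discards decoys by binary search. A robust learner must fill the backlog of order $\log\alpha$ times to expose the hidden arm, and must do so on every time scale.

The first two ideas are placed in a test-and-switch scheme like those of Schlisselberg et al. (2025) and Anonymous (2027).

**Contributions.** For undirected self-looped graphs, Theorem 1 retains the adversarial bound and the learning term of Anonymous (2027) under adaptive delays. Its adversarial part also allows adaptive losses and compares with the best arm in hindsight. We know of no earlier BoBW guarantee for delays that react to both actions and losses. Theorem 2 shows that the stochastic delay term is tight on each of these graphs with $\alpha\ge2$. Theorem 3 extends the classification of feedback graphs by Alon et al. (2015) to adaptive delays: up to logarithms, the average backlog adds to the graph parameter.

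## 2 SETTING AND MAIN RESULTS

There are $K\ge2$ arms and a known directed graph $G$ on $[K]$, with out-neighborhoods $N_G(i)$. Except in Theorem 3 and Appendix C, $G$ is undirected and has all self-loops. Round $t$ has three steps.

1. The environment chooses $\ell_t\in[0,1]^K$.
2. The learner draws $I_t\sim p_t$ with fresh randomness and incurs $\ell_{t,I_t}$.
3. The environment *releases* any subset of the unreleased rounds $s\le t$. For each of them, the learner receives $s$ and $(\ell_{s,j})_{j\in N_G(I_s)}$.

The environment may randomize and may use all actions and losses generated so far. In the *adversarial* regime it is otherwise unrestricted. In the *stochastic* regime, $\ell_t$ is drawn from a fixed distribution independently of everything before round $t$, and step 3 remains unrestricted. We then assume that the mean vector $\mu$ has a unique minimizer $i^*$, and write $\Delta_i=\mu_i-\mu_{i^*}$.

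The regret and the pseudo-regret are
$$\mathrm{Reg}_T=\max_i\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i}),\qquad R_T=\max_i\mathbb E\sum_{t\le T}(\ell_{t,I_t}-\ell_{t,i})\le\mathbb E\,\mathrm{Reg}_T.$$
In the stochastic regime, $R_T=\mathbb E\sum_{t\le T}\langle p_t,\Delta\rangle$.

**Graph quantities.** The independence number $\alpha$ ignores self-loops and directions. Let $H_G(\Delta)$ be the maximum of $\sum_{i\in S}1/\Delta_i$ over independent sets $S\not\ni i^*$.

We use the classes of Alon et al. (2015). A graph is *observable* if every arm has an in-neighbor. An arm is *weak* if it has no self-loop and some other arm does not observe it. An observable graph is *strongly observable* if it has no weak arms, and *weakly observable* otherwise. The smallest number of arms that together observe all weak arms is $\delta$.

**Delay quantities.** Round $s$ is released in round $s+d_s$, where $d_s=\infty$ is allowed, and is *pending* until then. The backlog $\sigma_t$ is the number of rounds pending at the end of round $t$. Put $\sigma_{\max}=\max_{t\le T}\sigma_t$ and
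$$D=\sum_{t<T}\sigma_t=\sum_{s\le T}\min\{d_s,T-s\},\qquad \Psi_T=\min_{U\subseteq[T]}\Big\{|U|+\sqrt{\log K\sum_{s\in[T]\setminus U}\min\{d_s,T-s\}}\Big\}.$$
The quantity $\Psi_T$ is the skipping term of Zimmert & Seldin (2020), truncated at the horizon. All three quantities are random and count only the feedback of actions actually played.

**Theorem 1 (Anytime BoBW guarantee).** *Let $G$ be undirected with self-loops. The algorithm of Section 3, given only $G$, satisfies the following for every $T$, with universal constants. In the adversarial regime,*
$$\mathbb E\,\mathrm{Reg}_T=O\big(\sqrt{\alpha T\log(eKT)}+\mathbb E\Psi_T\big).$$
*In the stochastic regime,*
$$R_T=O\big(H_G(\Delta)\log(eKT)\log(eT)+\mathbb E[\sigma_{\max}]\log(1+\alpha)\log(eT)\big).$$

**Theorem 2 (The price of robustness).** *Let $G$ be undirected with self-loops and $\alpha\ge2$, and let $\sigma\ge2$ be an integer. Fix a maximum independent set $S$, labeled so that $1\in S$, and let $0<\epsilon\le1/(2\log_2\alpha)$. Let $\nu$ be the instance with constant losses $1/2$ on arm $1$, $1/2+\epsilon$ on $S\setminus\{1\}$, and $1$ elsewhere.*

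*Suppose that an algorithm, which may know $T$ and $\sigma$, has $R_T\le R$ for every loss sequence fixed in advance and every release rule with $\sigma_{\max}\le\sigma$. Then there is a randomized release rule with $\sigma_{\max}\le\sigma$, which looks only at the actions, under which the algorithm satisfies on $\nu$*
$$R_T\ge\frac{\sigma\log_2\alpha}{864}\Big(\log\frac{\epsilon T}{R+\sigma}-10\Big).$$

To compare the two theorems, take $\epsilon=1/(2\log_2\alpha)$, so that $H_G(\Delta)\le2\alpha\log_2\alpha$. Fix $G$, let $T$ be large, and let $\alpha\log(eKT)\le\sigma\le\sqrt T$. Theorem 1 gives adversarial regret below $T^{4/5}$ and regret $O(\sigma\log\alpha\log T)$ on $\nu$. By Theorem 2, every algorithm with that adversarial guarantee pays $\Omega(\sigma\log\alpha\log T)$ on $\nu$. Any other exponent in $(3/4,1)$ changes only the constant.

**Theorem 3 (All feedback graphs).** *Let $G$ be any directed graph, let $T\ge K^3$, and let $0\le\sigma\le T$ be an integer, all known to the learner. Over adversarial environments with $D\le\sigma T$ almost surely, the minimax value of $\mathbb E\,\mathrm{Reg}_T$ is*

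- *$\tilde\Theta\big(\sqrt{(\alpha+\sigma)T}\big)$ if $G$ is strongly observable;*
- *$\tilde\Theta\big((\delta+\sigma)^{1/3}T^{2/3}\big)$ if $G$ is weakly observable;*
- *$\Theta(T)$ if $G$ is not observable.*

*Here $\tilde\Theta$ hides factors polylogarithmic in $K$ and $T$.*

## 3 ALGORITHM

Time is divided into epochs of lengths $2,4,16,\dots$, each the square of the previous one, and every epoch starts afresh. In an epoch of length $N$, put $\lambda=\log(3KN^5)$ and $\kappa=2500$. The epoch alternates between *statistical runs* and *fallback phases*. Each run or phase numbers its rounds from one and uses only their feedback.

### 3.1 Exploration that responds to the backlog

Block $m\ge1$ of a statistical run consists of the rounds $n_m\le t<2n_m$, where $n_m=2^{m-1}$. It starts with positive gap estimates $g_{m,i}$, where $g_{1,i}=1$.

Following Rouyer et al. (2022), scan the arms in increasing order of $g_{m,i}$ and keep each arm that has no kept neighbor. This gives an independent set $\mathcal C_m$, and every arm $i$ is observed by some $c_m(i)\in\mathcal C_m$ with $g_{m,c_m(i)}\le g_{m,i}$. The first arm $j_m$ of the scan is the *leader*.

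Let $\rho_t$ be the peak backlog of the run through round $t$, with $\rho_0=0$. Let $\bar\rho_m=\rho_{n_m-1}$ be its value when block $m$ starts. Define
$$\phi_m(k)=\Big(k+\frac{\bar\rho_m}{|\mathcal C_m|}\Big)\log(1+|\mathcal C_m|)+(k-\bar\rho_m)_+\log(en_m).$$
The second term acts only when the backlog sets a new record.

Before round $t$ of the block, let $k_{t,j}$ be the number of pending rounds of this block in which $j$ was played. Set
$$f_{t,j}=\frac{\kappa}{n_m}\Big(\frac{\lambda}{(g_{m,j}+\xi_t)^2}+\frac{\phi_m(k_{t,j})}{g_{m,j}+\xi_t}\Big),\qquad j\in\mathcal C_m,\tag{1}$$
where $\xi_t\ge0$ is the least number for which $\sum_jf_{t,j}\le1$. The distribution $p_t$ gives mass $f_{t,j}$ to each $j\in\mathcal C_m$ and the remaining mass to the leader.

### 3.2 A test on the regret

At the end of round $t$ of block $m$, compute $\bar\xi_m=\max_{n_m\le s\le t}\xi_s$ and
$$\widehat L_{m,i}=\min\Big\{n_m,\sum_{\substack{n_m\le s\le t\\ s\text{ released}}}\frac{\ell_{s,i}\mathbf 1\{I_s=c_m(i)\}}{p_{s,c_m(i)}}\Big\},\qquad r_{m,i}=\frac{n_m(g_{m,i}+\bar\xi_m)}{16}.$$
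The block also has a *learning charge* and a *delay charge*,
$$A_m=\sqrt{\kappa\lambda|\mathcal C_m|n_m},\qquad F_m=\kappa\big(2\rho_t\log(1+|\mathcal C_m|)+(\rho_t-\bar\rho_m)\log(en_m)\big).$$
All these quantities are frozen when the block ends. The next block uses
$$g_{m+1,i}=\frac1{n_m}\Big(\widehat L_{m,i}+r_{m,i}-\min_k(\widehat L_{m,k}-r_{m,k})\Big).\tag{2}$$

Let $M$ be the block containing $t$. Put $A(t)=\sum_{m\le M}A_m$, $F(t)=\sum_{m\le M}F_m$, and $W(t)=A(t)+F(t)$. Let $\bar\ell_s=\ell_{s,I_s}$ if round $s$ has been released, and $\bar\ell_s=1$ otherwise. The test passes at $t$ if
$$Z_{t,i}:=\sum_{s\le t}\bar\ell_s-\sum_{m\le M}(\widehat L_{m,i}-r_{m,i})\le4W(t)\quad\text{for every }i.\tag{3}$$

### 3.3 A fallback with balanced estimates

For a distribution $q$ and a loss estimate $\widehat\ell$, call $\langle q,\widehat\ell\rangle$ the *load*. The usual graph estimator divides each loss by its observation probability. Its load is at most one on average, but on a star with uniform $q$ it can exceed $\alpha/2$ when the center is played.

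The next estimator uses the symmetric form of the scaling of Sinkhorn & Knopp (1967). Write $Q_i(y)=\sum_{j\in N_G(i)}y_j$. Products of vectors are coordinatewise.

**Lemma 4 (Balanced estimator).** *For every positive distribution $q$ there is a positive vector $y$ with $y_iQ_i(y)=q_i$ for all $i$. For $I\sim q$, let*
$$\widehat\ell_i=\frac{\ell_i\mathbf 1\{i\in N_G(I)\}}{Q_i(y)Q_I(y)},\qquad\theta(q)=\sum_i\frac{y_i}{Q_i(y)}.$$
*Then $\mathbb E\widehat\ell=\ell$, the load is at most one for every $I$, and $\mathbb E\langle q,\widehat\ell^2\rangle\le\theta(q)\le\alpha$.*

*Proof.* The function $\frac12\sum_iy_iQ_i(y)-\sum_iq_i\log y_i$ is at least $\sum_i(y_i^2/2-q_i\log y_i)$. It therefore has a minimizer in the open orthant, and stationarity gives $y_iQ_i=q_i$. Consequently, for every $i$,
$$\sum_{j\in N_G(i)}\frac{q_j}{Q_iQ_j}=\sum_{j\in N_G(i)}\frac{y_j}{Q_i}=1.$$
Read with $i$ as the observed arm, this is unbiasedness. Read with $i$ as the played arm, it is the load bound. By symmetry,
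$$\mathbb E\langle q,\widehat\ell^2\rangle\le\sum_i\sum_{j\in N_G(i)}\frac{y_iy_j}{Q_iQ_j}\le\sum_i\sum_{j\in N_G(i)}\frac{y_iy_j}2\Big(\frac1{Q_i^2}+\frac1{Q_j^2}\Big)=\theta(q).$$
Finally, $\sum_iy_i/Q_i(y)\le\alpha$ holds for every positive $y$ on an undirected self-looped graph (Mannor & Shamir, 2011). ∎

The procedure $\mathrm{EW}(\eta,B)$, for $\eta>0$ and an integer $B\ge1$, starts with weights $w_i=1$. In round $t$, let $q_t$ be the normalized weights, and let $\mathcal P_t$ be the set of its pending rounds $s\ge t-B$. The procedure plays and forms $\widehat\ell_t$ as in Lemma 4 with $q=q_t$. It then *processes* each $s\in\mathcal P_t\cup\{t\}$ released in this round, by setting
$$w_i\leftarrow\frac{w_i}{1+\eta\widehat\ell_{s,i}}\quad\text{for all }i.$$
Older feedback is ignored.

*Phase $B$* runs $\mathrm{EW}(1/(8B),B)$. It stops just before the round that would raise $\sum_t(\theta(q_t)+|\mathcal P_t|)$ above $B^2\log K$, and may be empty.

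### 3.4 Switching between the two procedures

> **Algorithm 1: one epoch.** Set $b\leftarrow0$ and repeat until the epoch ends.
> 1. Start a statistical run. Stop it after the first round $t$ at which the test (3) fails or $F(t)>b+A(t)$.
> 2. If the test failed, set $b\leftarrow\infty$. Otherwise set $b\leftarrow2F(t)$.
> 3. Run phases $B=1,2,4,\dots$ as long as $B\log K\le b$.

The budget $b$ keeps the delay charges of the statistical runs comparable to the regret bound of the fallback.

## 4 ANALYSIS

### 4.1 Estimates valid in both regimes

We begin with deterministic facts. Let $s$ be a round of block $m$ that has already been played, and put $x_j=g_{m,j}+\xi_s$. Since $\sum_jk_{s,j}\le\rho_{s-1}$, we have $\kappa\sum_j\phi_m(k_{s,j})\le F_m$.

If $\xi_s>0$, the rates (1) sum to one, so $(n_m\xi_s)^2\le A_m^2+F_mn_m\xi_s$. In all cases $\kappa\lambda\sum_jx_j^{-2}\le n_m$, so Cauchy–Schwarz gives $\kappa\lambda\sum_jx_j^{-1}\le A_m$. Hence
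$$n_m\bar\xi_m\le A_m+F_m,\qquad n_m\sum_jf_{s,j}g_{m,j}\le A_m+F_m.\tag{4}$$
The block lengths are geometric, $M\le2\log(et)$, and the terms $\rho_t-\bar\rho_m$ telescope over blocks. Therefore
$$A(t)\le4\sqrt{\kappa\lambda\alpha t},\qquad F(t)\le F^*:=6\kappa\sigma_{\max}\log(1+\alpha)\log(eN).\tag{5}$$

Let $L_{m,i}$ be the sum, over the rounds of block $m$ played so far, of $\ell_{s,i}$ in the adversarial regime and of $\mu_i$ in the stochastic regime.

**Lemma 5 (Confidence under adaptive release).** *In either regime, with probability at least $1-N^{-2}$, the following hold at every round $t$ of every statistical run of the epoch. For all $i$ and $m\le M$,*
$$|\widehat L_{m,i}-L_{m,i}|\le r_{m,i}.$$
*In the stochastic regime, also $\sum_{s\le t}(\ell_{s,I_s}-\langle p_s,\mu\rangle)\le\sqrt{t\lambda/2}$.*

We call this the good event. Appendix A proves the lemma by applying concentration to all samples, released or not, and bounding the weight of the pending samples deterministically.

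### 4.2 Stochastic regime

Write $H=H_G(\Delta)$, and note that $H\ge1/\Delta_i\ge1$ for every $i\ne i^*$.

**Lemma 6 (One statistical run).** *On the good event the test never fails, and at every round $t$ of a run,*
$$\sum_{s\le t}\langle p_s,\Delta\rangle\le\min\{2W(t),\ 4M\kappa\lambda H+3F(t)\}.$$

*Proof. Gap estimates.* Lemma 5 and (2) give $g_{m,i}\ge\Delta_i$. Put $e_m=n_m\max_i(g_{m,i}-2\Delta_i)$, so that $e_1=1$ and
$$2r_{m,i}\le\frac{n_m\Delta_i}4+\frac{e_m+n_m\bar\xi_m}8.\tag{6}$$
By Lemma 5, $n_mg_{m+1,i}\le n_m\Delta_i+2r_{m,i}+\max_k(2r_{m,k}-n_m\Delta_k)$. Substituting (6) and using $n_{m+1}=2n_m$ gives
$$e_{m+1}\le(e_m+n_m\bar\xi_m)/2.\tag{7}$$
Summing (7) and using (4) and $A_M\ge2$ gives $\sum_{m\le M}e_m\le2+\sum_{m<M}n_m\bar\xi_m\le W(t)$. The leader satisfies
$$n_m\Delta_{j_m}\le n_mg_{m,j_m}\le n_mg_{m,i^*}\le e_m.$$
By (4), block $m$ thus costs at most $e_m+A_m+F_m$. This proves the bound $2W(t)$.

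*The test.* Since $\sqrt{t\lambda/2}\le A_M$ and $\rho_t\le F_M$, we get $\sum_{s\le t}\bar\ell_s\le t\mu_{i^*}+3W(t)$. Lemma 5, (6), and $\sum_{m\le M}n_m<2t$ give
$$\sum_{m\le M}(\widehat L_{m,i}-r_{m,i})\ge t\mu_i-\frac{t\Delta_i}2-\frac{W(t)}4\ge t\mu_{i^*}-\frac{W(t)}4.$$
Thus (3) holds.

*The gap-dependent bound.* Since $\mathcal C_m$ is independent and $x_j\ge\Delta_j$,
$$n_m\sum_jf_{s,j}\Delta_j\le\kappa\lambda H+F_m.\tag{8}$$
If $\xi_s>0$, multiply $\sum_jf_{s,j}=1$ by $n_m\xi_s$ and treat $i^*$ separately. This gives $n_m\xi_s\le\kappa\lambda/\xi_s+\kappa\lambda H+F_m$, and hence
$$n_m\bar\xi_m\le\sqrt{\kappa\lambda n_m}+\kappa\lambda H+F_m.$$
Put $v_m=(e_m-\sqrt{\kappa\lambda n_m})_+$. Then $v_1=0$, and (7) gives $v_{m+1}\le(v_m+\kappa\lambda H+F_m)/2$. Therefore $\sum_{m\le M}v_m\le M\kappa\lambda H+F(t)$.

If the leader is suboptimal, then
$$n_m\Delta_{j_m}\le\sqrt{\kappa\lambda n_m}+v_m\le\frac{n_m\Delta_{j_m}}2+\frac{\kappa\lambda}{2\Delta_{j_m}}+v_m,$$
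so $n_m\Delta_{j_m}\le\kappa\lambda H+2v_m$. Add (8) and sum over the blocks. ∎

The next lemma, proved in Appendix B, covers the fallback in both regimes. Put $Y=\sqrt{\alpha T\log K}+\Psi_T$.

**Lemma 7 (One fallback phase).** *(a) Given the history at its start, the expected regret of phase $B$ against its best arm in hindsight is at most $21B\log K$. This remains true if the phase is cut off at a fixed round.*

*(b) If the stopping rule of phase $B$ fires at or before global round $T$, then $B\log K\le Y$.*

*Proof of Theorem 1, stochastic part.* Fix an epoch, cut off at $T$, and let $b_1,b_2,\dots$ be the finite budgets set in step 2. Each is at least twice the previous one, and each is at most $2F^*$ by (5). Hence $\sum_kb_k\le4F^*$ on every trajectory.

The phases run under $b_k$ have $\sum B\log K\le2b_k$. Whether a round belongs to a phase is determined before that round, so Lemma 7(a) also bounds the expected sum of $\langle p_t,\Delta\rangle$ over the phase. Phases with finite budgets therefore contribute $O(\mathbb EF^*)$.

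On the good event no budget is infinite. The run that sets $b_k$ stops with $W(t)<2F(t)=b_k$, so it costs at most $2b_k$ by Lemma 6. A final unfinished run costs at most $8\kappa\lambda H\log(eN)+3F^*$. Outside the good event, the statistical runs and the phases with infinite budget cost at most $N$, which contributes at most $1/N$ in expectation.

The epoch thus contributes $O\big((\lambda H+\mathbb E[\sigma_{\max}]\log(1+\alpha))\log(eN)\big)$. Every epoch started by round $T$ has $N\le\max\{2,T^2\}$, and $\log N$ doubles between epochs. Summing proves the bound. ∎

### 4.3 Adversarial regime

*Proof of Theorem 1, adversarial part.* If $T<\log K$, use $\mathrm{Reg}_T\le T\le\sqrt{T\log K}$. Otherwise $\log K\le Y$. Regret against the best arm in hindsight is subadditive over intervals. The epochs before the last two contain at most $2\sqrt T$ rounds, so it suffices to bound one epoch cut off at $T$.

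*Budgets.* Suppose iteration $k$ of Algorithm 1 is followed by another iteration. Then $b_k$ is finite and $b_k>2b_{k-1}+2A(t)$, where $t$ is the last round of its run and $b_0=0$. Every phase with $B\log K\le b_k$ was completed, so Lemma 7(b) gives $b_k\le\max\{2Y,\log K\}=2Y$. These budgets sum to at most $4Y$.

*Fallback phases.* The phases of such an iteration have $\sum B\log K\le2b_k$. In the last iteration, every started phase has $B\log K\le2Y$ by Lemma 7(b). Over all started phases, $\sum B\log K\le12Y$ on every trajectory. By Lemma 7(a), their total expected regret is $O(\mathbb EY)$.

*Statistical runs.* On the good event, $Z_{t,i}$ bounds the regret of a run against $i$ through round $t$. Apply this at the last round $t'$ of run $k$ that did not trigger a stop, with $A(0)=0$. The regret of the run is at most
$$4W(t')+1\le8A(t')+4b_{k-1}+1.$$
This is at most $5b_k$ if another iteration follows. For the last iteration it is $O(\sqrt{\alpha T\lambda}+Y)$ by (5). The complement of the good event contributes at most $1/N$. Since $\lambda=O(\log(eKT))$, the bound follows. ∎

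## 5 LIMITS OF HORIZON-FREE DELAY COSTS

A learner that needs no adversarial guarantee can keep the delay term independent of $T$. The following bound uses the optimistic completion of Lancewicki et al. (2021).

**Proposition 8.** *On any self-looped graph and for known $T$, there is an algorithm that satisfies, in the stochastic regime,*
$$R_T\le\sum_{i\ne i^*}\frac{8\log(2KT^2)}{\Delta_i}+K(2\mathbb E\sigma_{\max}+1).$$

*Proof.* Let $\lambda'=\log(2KT^2)$. Let $n_i$ count the plays of $i$, and let $X_i$ be the sum of their released losses. Play each arm once, and then a minimizer of $X_i/n_i-\sqrt{\lambda'/(2n_i)}$.

The losses of successive plays of an arm, including pending ones, are i.i.d. By Hoeffding's inequality, with probability at least $1-1/T$ the index of $i^*$ is always at most $\mu_{i^*}$, and the index of $i$ is always at least $\mu_i-\sqrt{2\lambda'/n_i}-\sigma_{\max}/n_i$. On this event, $i\ne i^*$ is played only while $n_i\le\max\{8\lambda'/\Delta_i^2,2\sigma_{\max}/\Delta_i\}$. ∎

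The coefficient of $\log T$ here does not depend on the backlog. Theorem 2 says that it grows linearly with the backlog for every robust algorithm.

*Proof of Theorem 2.* Put $h=\lfloor\sigma/2\rfloor\ge\sigma/3$, $t_0=\lceil(R+\sigma)/\epsilon\rceil$, and $t_{k+1}=t_k+\lceil17\epsilon t_k\rceil$. The *windows* are the intervals $(t_k,t_{k+1}]$ contained in $[T]$. Rounds outside the windows are released immediately.

**The release rule.** At the start of a window, set $\mathcal A=S\setminus\{1\}$ and draw a secret target uniformly from $\mathcal A$. Hold each round whose action lies in $\mathcal A$ or outside $S$, and release the others immediately.

When $h$ held rounds have actions in $\mathcal A$, perform a *split*. Let $j\in\mathcal A$ be the smallest arm such that the arms of $\mathcal A$ up to $j$ account for at least $h/2$ of these rounds. The arms below $j$ and the arms above $j$ then each account for at most $h/2$. If $j$ is the target, *give up*. Otherwise replace $\mathcal A$ by the side containing the target, and release the rounds of the arms removed from $\mathcal A$.

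The rule also gives up when $h$ held rounds have actions outside $S$. After giving up, it releases everything until the next window. It also releases everything at the end of the window. The backlog never exceeds $2h\le\sigma$.

**A robust learner makes the rule give up.** Fix a window $(t_k,t_{k+1}]$ and condition on its target being $i$. Consider the loss sequence that equals $\nu$ through round $t_{k+1}$, except that arm $i$ has loss zero in this window, and that is identically zero afterwards. Use the same release rule.

Only $i$ and arms outside $S$ observe $i$. Their rounds in the window are held until the rule gives up or the window ends. Hence the probability $\pi_i$ that the rule does not give up is the same for this sequence and for $\nu$.

On the modified sequence, the regret against $i$ before the window is at least $-\epsilon t_k$, and the regret in the window is nonnegative. If the rule does not give up, arm $i$ is played fewer than $h$ times in the window, so the regret there is at least $(17\epsilon t_k-\sigma)/2\ge8\epsilon t_k$. Thus
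$$8\epsilon t_k\pi_i-\epsilon t_k\le R\le\epsilon t_k,$$
and $\pi_i\le1/4$. Under $\nu$, the rule gives up with probability at least $3/4$.

**Doing so is expensive.** Work under $\nu$, and fix the learner's randomization and the earlier targets. The interaction in the window depends on the target only through its comparisons with the splitting arms. At most $2^{l-1}$ different arms can therefore be used in the $l$-th split, and at most $2^r-1$ targets are found in the first $r$ splits.

Take $r=\lfloor\log_2((\alpha+1)/2)\rfloor$. The target is found in the first $r$ splits with probability at most $1/2$, and $r+1\ge\frac12\log_2\alpha$. So with probability at least $1/4$, one of the following occurs.

- The learner makes $h$ plays outside $S$. They cost $h/2\ge h\epsilon\log_2\alpha$.
- There are at least $r+1$ splits. Each needs at least $h/2$ new plays in $S\setminus\{1\}$, so they cost at least $h\epsilon\log_2\alpha/4$.

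Each window therefore has expected regret at least $\sigma\epsilon\log_2\alpha/48$.

**Counting windows.** Since $\epsilon t_k\ge1$, we have $t_{k+1}\le(1+18\epsilon)t_k$. There are at least $\log(T/t_0)/(18\epsilon)-1$ windows. The theorem follows from $t_0\le2(R+\sigma)/\epsilon$ and $18\epsilon+\log2\le10$. ∎

## 6 RELATED WORK

**Delayed feedback.** Weinberger & Ordentlich (2002) treat constant delays under full information. Cesa-Bianchi et al. (2016), Thune et al. (2019), and Zimmert & Seldin (2020) treat adversarial bandits with fixed delays. The stability induction in Appendix B and the skipping of old feedback come from this line of work. Van der Hoeven & Cesa-Bianchi (2022) allow arm-dependent delays that are fixed in advance. Their bounds count an arm's missing losses whether or not it was played. For stochastic rewards, Lancewicki et al. (2021) and Han (2026) allow i.i.d. reward-dependent delays. Schlisselberg et al. (2026) treat stochastic linear bandits with adaptive loss-independent delays or i.i.d. loss-dependent delays. These last three works give no guarantee for adversarial losses.

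**Feedback graphs.** Theorem 3 with $\sigma=0$ is the classification of Alon et al. (2015). Our treatment of a heavy loopless arm follows Zimmert & Lattimore (2019). The damped weight update plays the role of implicit exploration (Neu, 2015). Baghi (2026) also controls the weighted mass of an estimate to handle delay, in a model with pooled estimates.

**Best of both worlds.** Testing and switching goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). From Anonymous (2027) we take the squared epochs, the use of a single test on the regret, and the union bound over variance caps. Re-estimating gaps block by block, so that errors contract, follows Gupta et al. (2019). The normalization in (1) is a form of inverse-gap weighting (Abe & Long, 1999). The repeated halving in Section 5 resembles lower bounds for cup games (Dietz & Sleator, 1987).

## 7 CONCLUSION

On undirected self-looped graphs, adaptive delays leave the known adversarial BoBW bound unchanged. When $\alpha\ge2$, they raise the worst-case stochastic delay cost of a robust learner to $\Theta(\sigma_{\max}\log\alpha\log T)$ at large horizons.

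Several restrictions remain. The stochastic upper bound assumes a unique optimal arm, and we do not claim that its learning term is optimal. When delays are fixed in advance, the delay term of Anonymous (2027) is smaller than ours, and we do not obtain both with one algorithm. Theorem 3 assumes known $T$ and $\sigma$, and its weakly observable lower bound uses adaptive losses. We also assume that the optimization problems defining the estimators are solved exactly.

## A STATISTICAL ESTIMATES

We use the following form of the inequality of Freedman (1975). If martingale increments are bounded by $a$ in absolute value and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2v\lambda}+\frac23a\lambda$ in absolute value with probability at most $2e^{-\lambda}$.

*Proof of Lemma 5.* Fix the starting round of a run, a local round $t$ in block $m$, and an arm $i$. Write $n=n_m$, $j=c_m(i)$, and $X_s=\ell_{s,i}\mathbf 1\{I_s=j\}/p_{s,j}$.

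**All samples.** In the adversarial regime, condition on the past and on $\ell_s$, so that $X_s$ has mean $\ell_{s,i}$. In the stochastic regime, condition on the past only, so that it has mean $\mu_i$. In both cases $0\le X_s\le1/p_{s,j}$, and its conditional second moment is at most $1/p_{s,j}$.

For each cap $a\in\{1,\dots,N\}$, multiply the centered increments by the predictable indicator that the run is active and $1/p_{s,j}\le a$. Except with probability $2e^{-\lambda}$, their sum over $n\le s\le t$ is at most $\sqrt{2na\lambda}+\frac23a\lambda$ in absolute value. The second assertion of the lemma fails at $t$ with probability at most $e^{-\lambda}$, by the Azuma–Hoeffding inequality.

A union bound over starting rounds, local rounds, arms, and caps costs at most $3KN^3e^{-\lambda}=N^{-2}$. Assume that none of these events occurs.

Put $x=g_{m,i}+\bar\xi_m$. If $x\ge16$ there is nothing to prove, because $\widehat L_{m,i}$ and $L_{m,i}$ lie in $[0,n]$. Suppose $x<16$. Since $g_{m,j}\le g_{m,i}$, equation (1) gives, for $n\le s\le t$,
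$$p_{s,j}\ge\frac{\kappa\lambda}{nx^2},\qquad p_{s,j}\ge\frac{\kappa\phi_m(k_{s,j})}{nx}.\tag{9}$$
In particular $1\le nx^2/(\kappa\lambda)\le N$. For the cap $a=\lceil nx^2/(\kappa\lambda)\rceil$, all the indicators equal one, and so
$$\Big|\sum_{s=n}^tX_s-L_{m,i}\Big|\le nx\Big(\frac2{\sqrt\kappa}+\frac{22}\kappa\Big).$$

**Pending samples.** Let $s_0<s_1<\cdots$ be the rounds of the block in which $j$ was played and which are still pending at the end of round $t$. When $s_u$ was played, $s_0,\dots,s_{u-1}$ were pending, so $k_{s_u,j}\ge u$. Moreover,
$$\sum_{u=1}^n\frac1{\phi_m(u)}\le\frac1{\log(1+|\mathcal C_m|)}\sum_{u=1}^{\bar\rho_m}\frac1{u+\bar\rho_m/|\mathcal C_m|}+\frac1{\log(en)}\sum_{u=1}^n\frac1u\le2.$$
Apply the first bound in (9) to $s_0$ and the second to the other pending rounds. Since $\phi_m$ is nondecreasing,
$$\sum_uX_{s_u}\le\frac{nx^2}{\kappa\lambda}+\frac{2nx}\kappa\le\frac{18nx}\kappa.$$
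Clipping at $n$ does not increase the error, and $2/\sqrt\kappa+40/\kappa=0.056<1/16$. This proves the claim for the current block. For a completed block, apply it at that block's last round. ∎

## B EXPONENTIAL WEIGHTS UNDER ADAPTIVE DELAYS

A *design* with parameters $(\gamma,\Lambda)$ assigns to each positive distribution $q$ a sampling distribution $p$, a number $\theta(q)$, and a nonnegative estimate $\widehat\ell$ computed from the feedback of $I\sim p$. For every $\ell\in[0,1]^K$ we require
$$\mathbb E\widehat\ell=\ell+\beta\mathbf 1\ \text{ for some }\beta\in[0,1],\qquad\langle p-q,\ell\rangle\le\gamma,\qquad\mathbb E\langle q,\widehat\ell^2\rangle\le\theta(q),\qquad\langle q,\widehat\ell\rangle\le\Lambda\ \text{ surely}.$$
The shift $\beta$ may depend on $q$ and $\ell$. Lemma 4 is a design with $\gamma=0$ and $\Lambda=1$. The procedure $\mathrm{EW}(\eta,B)$ can be run with any design.

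**Lemma 9.** *Let $\tau$ be a bounded stopping time such that any $2B$ or fewer consecutive rounds in $[\tau]$ have total load at most $1/(4\eta)$. Under adaptive losses and delays, $\mathrm{EW}(\eta,B)$ satisfies*
$$\mathbb E\,\mathrm{Reg}_\tau\le\frac{2\log K+1/4}\eta+\mathbb E\sum_{t\le\tau}\Big(\gamma+\eta\theta(q_t)+\Big(4\eta+\frac1B\Big)\Lambda|\mathcal P_t|\Big).$$

*Proof.* Put $z_s=\eta\widehat\ell_s/(1+\eta\widehat\ell_s)$. Processing $s$ multiplies the weights by $1-z_s$, and $\eta\widehat\ell_s-\eta^2\widehat\ell_s^2\le z_s\le\eta\widehat\ell_s$. Let $w_t$ be the weights at the start of round $t$.

**Stability.** We show by induction on $t\le\tau$ that
$$q_t\le2q_s\quad\text{whenever }s\le t\le s+B.\tag{10}$$
A round $r$ processed in round $u\in[s,t-1]$ satisfies $u-B\le r\le u$, so $q_u\le2q_r$ by induction. Summing over the rounds $r$ processed in round $u$,
$$\frac{\|w_{u+1}\|_1}{\|w_u\|_1}\ge1-\sum_r\langle q_u,z_r\rangle\ge1-2\eta\sum_r\langle q_r,\widehat\ell_r\rangle.$$
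As $u$ varies, these rounds are distinct and lie in $[s-B,t-1]$, which has at most $2B$ elements. Hence $\|w_t\|_1\ge\|w_s\|_1/2$. Since $w_t\le w_s$, this proves (10).

**Processed rounds.** Let $\mathcal R$ be the set of rounds processed by the end of round $\tau$. For $s\in\mathcal R$, let $q'_s$ be the normalized weights just before $s$ is processed. Processing $s$ multiplies the total weight by $1-\langle q'_s,z_s\rangle$. Comparing the final total weight with the final weight of any arm $i$ gives
$$\sum_{s\in\mathcal R}\langle q'_s,z_s\rangle\le\log K+\sum_{t\le\tau}\log(1+\eta\widehat\ell_{t,i}).$$

Let $\mathcal B_s$ be the set of rounds processed after $I_s$ is drawn and before $s$ is processed. The total weight never increases, so $q'_s\ge q_s(1-\sum_{r\in\mathcal B_s}z_r)$. Thus
$$\langle q_s-q'_s,z_s\rangle\le\sum_{r\in\mathcal B_s}\langle q_s,z_rz_s\rangle.$$
Each unordered pair of rounds appears at most once in these sums. If $r<t$ is such a pair, then in either order of processing, $r$ is processed after $I_t$ is drawn. Hence $r\in\mathcal P_t$, and by (10) the pair contributes at most $2\eta^2\langle q_r,\widehat\ell_r\widehat\ell_t\rangle$.

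**Unprocessed rounds.** Those in $(\tau-B,\tau]$ have total load at most $1/(4\eta)$. Each earlier unprocessed round belongs to $B$ of the sets $\mathcal P_t$ with $t\le\tau$, and has load at most $\Lambda$. Combining the bounds, on every trajectory and for every $i$,
$$\sum_{t\le\tau}\langle q_t,z_t\rangle\le\log K+\frac14+\sum_{t\le\tau}\Big(\log(1+\eta\widehat\ell_{t,i})+2\eta^2\sum_{r\in\mathcal P_t}\langle q_r,\widehat\ell_r\widehat\ell_t\rangle+\frac{\eta\Lambda|\mathcal P_t|}B\Big).\tag{11}$$

**Expectations.** Let $\mathbb E_t$ condition on everything before the draw of $I_t$. This fixes $\ell_t$, $\mathcal P_t$, the event $\{t\le\tau\}$, and all earlier estimates. In particular, we never average over an action that the environment has already seen.

Since $\mathbb E_t\widehat\ell_{t,i}\le2$, the load bound gives $\mathbb E_t\langle q_r,\widehat\ell_r\widehat\ell_t\rangle\le2\Lambda$ for $r<t$. Also
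$$\mathbb E_t\langle q_t,z_t\rangle\ge\eta(\mathbb E_t\ell_{t,I_t}-\gamma+\beta_t)-\eta^2\theta(q_t).$$
Finally, $\Pi_i=\prod_{t\le\tau}(1+\eta\widehat\ell_{t,i})e^{-\eta(\ell_{t,i}+\beta_t)}$ is a stopped supermartingale with mean at most one. Jensen's inequality gives $\mathbb E\max_i\log\Pi_i\le\log K$.

Apply (11) with the best arm in hindsight and take expectations. The shifts $\beta_t$ cancel, and dividing by $\eta$ gives the lemma. ∎

*Proof of Lemma 7.* (a) Here $\Lambda=1$ and $1/(4\eta)=2B$, so the load condition always holds. Lemma 9 and the stopping rule bound the expected regret by $16B\log K+2B+\frac32B\log K\le21B\log K$.

(b) Up to global round $T$, round $s$ belongs to at most $\min\{d_s,T-s,B\}$ of the sets $\mathcal P_t$. If the rule fires, then for every $U\subseteq[T]$,
$$B^2\log K<\alpha T+B|U|+\sum_{s\in[T]\setminus U}\min\{d_s,T-s\}.$$
Multiply by $\log K$, solve the quadratic inequality for $B\log K$, and minimize over $U$. ∎

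## C GENERAL FEEDBACK GRAPHS

### C.1 A design for every observable graph

**Lemma 10.** *For every observable $G$ and $\gamma\in(0,1/2]$, there is a design with parameters $(\gamma,\Lambda)$ and $\theta(q)\le\bar\theta=O(\alpha\log(K/\gamma)+\delta/\gamma)$. If $G$ is strongly observable, then $\delta=0$ and $\Lambda=O(1)$. Otherwise $\Lambda=O(1/\gamma)$.*

*Proof.* Fix $\delta$ arms that observe all weak arms, and let $c$ map each weak arm to one of them that observes it. Put $c(i)=i$ for the other arms, and set
$$p_j=(1-\gamma)q_j+\frac\gamma2\Big(\frac1K+q(c^{-1}(j))\Big).$$
Then $q\le2p$ and $\langle p-q,\ell\rangle\le\gamma$.

**Weak arms.** Use $\widehat\ell_i=\ell_i\mathbf 1\{I=c(i)\}/p_{c(i)}$. These arms contribute at most $2/\gamma$ to the load and $2\delta/\gamma$ to the second moment.

**Self-looped arms.** In this step all indices range over self-looped arms. Choose numbers $\omega_{ji}\ge0$, supported on the edges $j\to i$, that minimize $J=\sum_{i,j}p_ip_j\omega_{ji}^2$ subject to
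$$\sum_jp_j\omega_{ji}=1\quad\text{for all }i,\qquad\sum_ip_i\omega_{ji}\le4\quad\text{for all }j.$$
The diagonal choice $\omega_{ii}=1/p_i$ is feasible. Use $\widehat\ell_i=\ell_i\omega_{Ii}$, taken to be zero when $I$ is loopless. This estimate is unbiased. It contributes at most $8$ to the load and $2J$ to the second moment.

The constraints are linear, so the Karush–Kuhn–Tucker conditions hold. They give $u_i\in\mathbb R$ and $v_j\ge0$ such that $\omega_{ji}=(u_i-v_j)_+$ on edges, and $v_j>0$ only if the constraint for $j$ is tight. Hence
$$J=\sum_{i,j}p_ip_j\omega_{ji}(u_i-v_j)=\sum_ip_i(u_i-4v_i)\le\sum_{i:\,u_i>4v_i}p_iu_i.$$
For an arm in the last sum, its equality constraint gives $u_i\ge1$ and $\frac34p_iu_i\le p_i\omega_{ii}\le1$. Thus $1\le u_i\le3K/\gamma$. Group these arms by $U\le u_i<2U$ for $U=1,2,4,\dots$.

Every edge $j\to i$ within a group has $\omega_{ji}\ge U/2$, because $v_j<u_j/4<U/2$. The in-neighbors of an arm within its group, including itself, therefore have $p$-mass at most $2/U$.

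In any nonempty subset of the group, the $p$-weighted averages of in-neighbor mass and out-neighbor mass are equal. So some arm has total neighbor mass at most $4/U$ in that subset. Remove this arm with its neighbors and repeat. The chosen arms are independent, so the group has mass at most $4\alpha/U$ and contributes at most $8\alpha$. Thus $J\le8\alpha\log_2(6K/\gamma)$.

**Loopless arms observed by all others.** If $p_i\le1/2$, use $\widehat\ell_i=\ell_i\mathbf 1\{I\ne i\}/(1-p_i)$. These arms contribute at most $2$ to both the load and the second moment.

At most one remaining arm $a$ has $p_a>1/2$. In that case set $\widehat\ell_a=1$, and add $(1-\ell_a)\mathbf 1\{I\ne a\}/(1-p_a)$ to every other coordinate. The mean becomes $\ell+(1-\ell_a)\mathbf 1$. Since $1-q_a\le2(1-p_a)$, the load grows by at most $3$, and the second moment is at most twice its previous bound plus $5$. ∎

### C.2 Proof of Theorem 3

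**Upper bounds.** Use Lemma 10, taking $\Lambda\ge1$, and run $\mathrm{EW}(\eta,B)$ with
$$B=\Big\lceil\Lambda\log T+\sqrt{(\bar\theta+\Lambda\sigma)T/\log K}\Big\rceil,\qquad\eta=\frac1{40B}.$$
Let $\tau$ be the first round at which the total load of the last $2B$ rounds exceeds $9B$, or $T$ if there is none. Since $\Lambda\le B$, the hypothesis of Lemma 9 holds.

Each load lies in $[0,\Lambda]$ and has conditional mean at most $2$, so $\mathbb E_te^{\langle q_t,\widehat\ell_t\rangle/\Lambda}\le e^{2(e-1)/\Lambda}$. A given interval of at most $2B$ rounds thus has load above $9B$ with probability at most $e^{(4(e-1)-9)B/\Lambda}\le T^{-2}$. The rounds after $\tau$ therefore contribute at most one to the expected regret. Since $\sum_t|\mathcal P_t|\le D\le\sigma T$, Lemma 9 gives
$$\mathbb E\,\mathrm{Reg}_T=O\Big(\gamma T+\sqrt{(\bar\theta+\Lambda\sigma)T\log K}+\Lambda\log T\log K\Big).$$
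For strongly observable graphs take $\gamma=1/T$. For weakly observable graphs take $\gamma=\min\{1/2,((\delta+\sigma)/T)^{1/3}\}$, and note that $\sqrt{\alpha T}\le T^{2/3}$ when $T\ge K^3$. For unobservable graphs the bound $T$ is trivial.

**Known lower bounds.** Without delays and for $T\ge K^3$, the minimax regret in the three classes is $\tilde\Theta(\sqrt{\alpha T})$, $\tilde\Theta(\delta^{1/3}T^{2/3})$, and $\Theta(T)$ (Alon et al., 2015, Theorem 1). A constant delay $\sigma\le T$ forces regret $\Omega(\sqrt{\sigma T})$ even with full information (Weinberger & Ordentlich, 2002). It remains to prove $\Omega(\sigma^{1/3}T^{2/3})$ for weakly observable graphs and $\sigma\ge1$.

**The weakly observable delay term.** Take a weak arm $u$ and an arm $v\ne u$ that does not observe it. Call a round *informative* if its action is neither $u$ nor $v$. No other round reveals the loss of $u$.

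Put $d=\lceil\sigma^{2/3}T^{1/3}\rceil\le T$. Divide time into segments, ending a segment when it has $d$ rounds, when it has $\sigma$ informative rounds, or at round $T$. Throughout segment $k$, arm $u$ has loss $(1+\varepsilon_k)/2$ for a fresh uniform sign $\varepsilon_k$. Arm $v$ has loss $1/2$, and all other arms have loss $1$. Informative rounds are released at the end of their segment and the others immediately, so $D\le\sigma T$.

Given the earlier segments, the actions in segment $k$ and its length $l_k$ are independent of $\varepsilon_k$. Let $C$ be the number of informative rounds and let $X=\sum_k\varepsilon_kl_k$. The learner's expected loss is $(T+\mathbb EC)/2$. The better of $u$ and $v$ has loss $(T+\min\{X,0\})/2$, and $\mathbb EX=0$. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac12\mathbb EC+\tfrac14\mathbb E|X|.$$
If $\mathbb EC\ge\sigma T/d$, we are done.

Otherwise the expected number of segments is at most $T/d+\mathbb EC/\sigma+1\le3T/d$. The Cauchy–Schwarz and Jensen inequalities then give $\mathbb EX^2=\mathbb E\sum_kl_k^2\ge dT/3$.

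For every real $a$, conditional independence of the signs gives $\mathbb E\exp(aX-\frac{a^2}2\sum_kl_k^2)\le1$. Since $\sum_kl_k^2\le dT$, the variable $X$ is sub-Gaussian with variance proxy $dT$, and $\mathbb EX^4\le16(dT)^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac{\sqrt{dT}}{21}\ge\frac{\sigma^{1/3}T^{2/3}}{21}.\qquad∎$$
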